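# How Much State Information Does a Deterministic Relay Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity formula for linear finite field fading networks presumes that the destination knows the whole network state. Here the state reaches the destination only through a rate-limited helper, and the relays have no state information. For a fully connected network with $L$ hops and $K$ nodes per layer, whose coefficients are i.i.d. with a nonconstant distribution $\mu$, achieving the cut-set bound is shown to require a helper rate of at least $L(K^2H(\mu)-O(K))$. A lossless description of the state costs $LK^2H(\mu)$, so a wide network needs nearly all of it. The required rate is linear in $L$ for every $K\ge2$. In contrast, any fixed rate below the cut-set bound is achievable with helper rate $O(\log L)$. The converse holds for arbitrary relay codes. It is tight to within one field symbol for line networks with uniform nonzero fading and known outage patterns.

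## I. Introduction

Avestimehr, Diggavi, and Tse [1] showed that linear deterministic relay networks meet the cut-set bound. Dana *et al.* [2] and Smith and Vishwanath [3] obtained the same conclusion for two kinds of erasure networks, provided that the destination knows where the erasures occurred. Lim, Kim, and Chung [4] unified these results in a model with a random state and found the capacity of linear finite field fading networks. Their destination knows every coefficient of every link at every time. The same assumption appears in work on Gaussian fading networks [5].

This is a great deal of information. Its rate grows with the size of the network, while the message rate does not. It is also not obviously needed. In a line of nonzero scalar gains, the product of the gains is enough. In random linear network coding [6], the receiver needs only an end-to-end transfer matrix.

Coded state information at the receiver of a single channel was studied by Ahlswede and Han [7]. Cover [8] asked for the least rate of a relay link that is as good as an unlimited one. His question was answered for Gaussian channels by Wu, Barnes, and Özgür [9], and for discrete channels by Liu [10] and by El Gamal, Gohari, and Nair [11]. These converses treat a single channel. If one applies such a converse to one hop of a network and reveals the other states, the result cannot exceed the state entropy of that hop. The product example shows that the bounds for different hops cannot simply be added. We know of no earlier lower bound that grows with the depth.

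In this paper, we ask how many bits about the state the destination of a layered fading network needs. We give a single-letter lower bound that does add over the hops. For wide networks with i.i.d. coefficients, it shows that the full state information assumed in [4] is necessary to first order if the cut-set bound is to be met. We also show that this requirement collapses at any lower rate.

## II. Problem Statement and Preliminaries

Logarithms and entropies are to base $q$, and $\mathbb F=GF(q)$. The source, in layer $0$, has $K$ inputs. Each of the layers $1,\ldots,L-1$ has $K$ relays. The destination, in layer $L$, has $K$ outputs. At time $t$, hop $l$ acts as
$$Y_{l,t}=G_{l,t}X_{l,t},\qquad X_{l,t},\,Y_{l,t}\in\mathbb F^K .$$
The matrices $G_{l,t}$ are independent copies of a random matrix $G$ with pmf $p$. We write $X_l,Y_l,G_l$ for the length-$n$ sequences.

The source encodes a message $M$ that is uniform on $[q^{nR}]$ and independent of the state. Each relay transmits a function of its own past observations. A helper sees $G_1,\ldots,G_L$, but not $M$, and sends an index $J\in[q^{nR_0}]$ to the destination, which decodes from $(Y_L,J)$. Let $C(R_0)$ be the supremum of the rates achievable with vanishing error probability. The cut across one hop gives
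$$C(R_0)\le C\triangleq E[\operatorname{rank}G].$$
For $0\le\delta<C$, define the *required state rate*
$$r_L(\delta)=\inf\{R_0:\ C(R_0)\ge C-\delta\},$$
with $\inf\emptyset=\infty$.

We use the identity behind the area theorem for erasure channels [12]. Let $Z_1,\ldots,Z_n,V$ be finite random variables. Let $E_s$ contain each index independently with probability $s$, independently of these variables. Then
$$\frac{d}{ds}H(Z_{E_s}\mid E_s,V)=\sum_{t=1}^n H(Z_t\mid Z_{E_s\setminus t},E_s\setminus t,V).\tag{1}$$
The right side is nonincreasing in $s$, so $H(Z_{E_s}|E_s,V)$ is concave.

## III. Main Result

### A. General hop distributions

Call a $K\times K$ matrix $D$ *admissible* if $D^2=D$ and $p(Dg)>0$ whenever $p(g)>0$. If a whole hop can be in outage, then $D=0$ is admissible. If the entries of $G$ are i.i.d., then so is the matrix $D$ that replaces every row by the first row. With $U$ uniform on $\mathbb F^K$ and independent of $G$, let
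$$\eta=H(G\mid \ker G,\ \operatorname{im}G,\ DG,\ U,\ GU).$$

We also consider a more capable *informed* network. There the relays of each layer act as one noncausal node that knows $(\ker G_{l,t},\operatorname{im}G_{l,t},DG_{l,t})$ for all preceding hops. The destination knows these triples for all hops at no cost.

**Theorem 1.** *Let $D$ be admissible. For every $\zeta>0$ there is a constant $\Lambda$, depending only on $(p,D,\zeta)$, such that for all $L\ge1$ and $0\le\delta<\min\{C,1/\Lambda\}$,*
$$r_L(\delta)\ \ge\ \frac{\eta-\zeta}{1/L+\Lambda\delta}.$$
*In particular, $r_L(0)\ge L\eta$. The same bounds hold for the informed network.*

**Example 1.** Let $K=1$ and $G\ne0$ almost surely. The relays can forward their symbols while the helper sends the product of the gains. Thus $r_L(0)\le\log(q-1)$ for all $L$. Here only $D=1$ is admissible, and $\eta=0$.

### B. Independent fading coefficients

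**Theorem 2.** *Let the entries of $G$ be i.i.d. with a nonconstant distribution $\mu$, and let $\alpha=\max_x\mu(x)$. The following hold for all $L\ge1$, with positive constants $c_1,c_2,\delta_0$ depending only on $(q,K,\mu)$.*

*(a) At the cut-set bound,*
$$L\Big(K^2H(\mu)-\frac{4K}{1-\alpha}\Big)\le r_L(0)\le LK^2H(\mu).$$

*(b) For $0<\delta<\min\{C,1\}$,*
$$r_L(\delta)\le c_2\,\delta^{-2}\log(2L/\delta).$$

*(c) Suppose that $K\ge2$, or that $K=1$ and the support of $\mu$ contains $0$ and two other values. Then for $0\le\delta<\delta_0$,*
$$r_L(\delta)\ge c_1\min\{L,1/\delta\}.$$

Part (a) shows that $r_L(0)$ divided by the entropy of the whole state tends to $1$ as $K\to\infty$, uniformly in $L$. Part (c) shows that no fixed helper rate approaches the cut-set bound at all depths.

**Example 2.** Let $\mu$ be uniform. Suppose that the relays forward their symbols and the helper sends the product $\Phi$ of the $L$ matrices along the way. Since $E\,q^{-\operatorname{rank}\Phi}=P\{\Phi U=0\}\le(L+1)q^{-K}$, Jensen's inequality gives
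$$C(K^2)\ge K-\log(L+1)\ge C-\log(L+1).$$
To recover the last $\log(L+1)$ symbols of rate, the helper rate must rise from $K^2$ to at least $L(K^2-8K)$.

### C. Line networks with known outages

The constant $\eta$ in Theorem 1 cannot be improved in general for informed networks.

**Theorem 3.** *Let $K=1$, $q\ge3$, and $0<\pi<1$. Let $G$ be uniform on $\mathbb F\setminus\{0\}$ with probability $\pi$, and zero otherwise. Suppose that each relay knows when its incoming link is in outage, and that the destination knows this for every link. Then*
$$L\,\frac{\pi\log(q-1)}{q}\ \le\ r_L(0)\ \le\ L\,\frac{\pi\log(q-1)}{q}+1.$$

**Remark 1.** Two questions remain open. We do not know whether $r_L(\delta)$ is unbounded in $L$ for a fixed small $\delta>0$. Also, for $K=1$ with pure on–off gains we have $\eta=0$, and the growth of $r_L(0)$ is undetermined.

## IV. Proof of Theorem 1

We send $k$ independent messages through the *same* state realization. One helper index serves all of them, so their outputs reveal only about $nR_0/L$ symbols about the state of an average hop. We then let an observer take a few extra measurements of the inputs of that hop. These add little entropy. However, a code that operates near $C$ must tolerate a small change in the pattern of weak channel uses, and this forces the measurements to reveal about $n\eta$ symbols of the state.

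Conditionally independent copies are a familiar device in entropy inequalities [13]. The tension between erasure correction and symbolwise group actions is reminiscent of the Eastin–Knill theorem [14]. Neither result is used below.

### A. Setup

Assume $\zeta<\eta$, and put $\epsilon=\zeta/10$. Fix $\theta\in(0,1/2]$ with $\theta\eta\le\epsilon$. *Mark* each pair $(l,t)$ independently with probability $\theta$. The *type* $\tau_{l,t}$ consists of $\ker G_{l,t}$, $\operatorname{im}G_{l,t}$, $DG_{l,t}$, the mark, and, if the pair is marked, $G_{l,t}$ itself. Let $\tau_l$ collect the types of hop $l$, let $\tau$ collect all types, and let $S=(G_1,\ldots,G_L,\tau)$. If $T$ is the type of a single matrix $G$, then
$$H(G\mid T,U,GU)=(1-\theta)\eta\ge\eta-\epsilon.\tag{2}$$

We assume only that $X_1$ is a function of $M$, that $X_{l+1}$ is a function of $(Y_l,\tau_{\le l})$, and that
$$H(M)\le nC,\qquad I(M;Y_L,J,\tau)\ge n(C-\delta)\tag{3}$$
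for a small $\delta>0$. If $C(R_0)\ge C-\delta'$, Fano's inequality supplies such a code for every $\delta>\delta'$, also in the informed network. It therefore suffices to bound $R_0$ under (3) and let $\delta\downarrow\delta'$.

Given $S$, the output $Y_L$ is a function of $Y_l$. The type determines the image of each matrix. Hence, for every $l$,
$$n(C-\delta)\le H(Y_l|S)\le H(Y_l|\tau_l)\le nC,\qquad H(X_l|\tau_{<l})\le nC.\tag{4}$$

Run the code on $k$ independent messages with the same $S$, and hence the same $J$. Boldface letters denote the resulting $k$-tuples.

**Lemma 1.** *We have*
$$\sum_{l=1}^L I(G_l;\mathbf M,\mathbf Y_l\mid\tau)\le n\big(R_0+(L+1)k\delta\big),$$
*and $H(\mathbf Y_l|\mathbf M,\tau)\le n(R_0+2k\delta)$ for every $l$.*

*Proof.* By (3) and (4),
$$H(Y_L|M,J,\tau)=H(Y_L|J,\tau)-I(M;Y_L|J,\tau)\le n\delta.$$
Consequently,
$$H(\mathbf Y_L|\mathbf M,\tau)\le n(R_0+k\delta).\tag{5}$$
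Since $Y_L$ is a function of $(Y_l,\tau,G_{>l})$, (4) also gives
$$H(Y_l|Y_L,\tau,G_{>l})=H(Y_l|\tau,G_{>l})-H(Y_L|\tau,G_{>l})\le n\delta.\tag{6}$$
Given $\tau$, the sequence $G_{>l}$ is independent of $(\mathbf M,\mathbf Y_l,G_l)$. Therefore
$$\begin{aligned}
I(G_l;\mathbf M,\mathbf Y_l|\tau)&=I(G_l;\mathbf Y_l|\mathbf M,\tau,G_{>l})\\
&\le I(G_l;\mathbf Y_L|\mathbf M,\tau,G_{>l})+nk\delta .
\end{aligned}$$
Summing over $l$ with the chain rule and using (5) proves the first claim. The second follows from $H(\mathbf Y_l|\mathbf M,\tau)=H(\mathbf Y_l|\mathbf M,\tau,G_{>l})$, (6), and (5). ∎

### B. The extra measurements

Fix a hop $l$ and write $X,Y$ for $X_l,Y_l$. Note that $(\mathbf M,\mathbf X,\tau_{<l})$ is independent of the matrices and marks of hops $l,\ldots,L$. Let $p_{\min}$ be the least positive value of $p$, and fix
$$0<a\le\min\{\theta,\ p_{\min}/2\}.$$

We choose a set $A$ of times, with a matrix $G'_t$ for each $t\in A$, independently over time. A time $t$ is eligible if it is unmarked and $G_{l,t}=h$ satisfies $Dh=h$. For an eligible $t$ and each $g$ with $Dg=h$, we put $t$ in $A$ with $G'_t=g$ with probability
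$$\frac{a\,p(g)}{(1-\theta)\,p(h)} .$$
These probabilities sum to at most one. By admissibility,
$$P\{t\in A,\ G'_t=g\}=a\,p(g)\quad\text{for every }g.\tag{7}$$
The condition $Dh=h$ means that $\operatorname{im}h\subseteq\operatorname{im}D$, so the rule depends only on $\tau_{l,t}$. Thus $(A,G'_A)$ is independent of $(S,\mathbf M)$ given $\tau$. Define
$$\omega=(\tau,A,G'_A),\qquad Q=(G'_tX_t)_{t\in A}.$$
The same $A$ and $G'_A$ are used for all $k$ messages.

**Lemma 2.** $H(\mathbf Q\mid\mathbf M,\mathbf Y,\omega)\le (a/\theta)\,n(R_0+2k\delta)$.

*Proof.* Let $\Gamma_1,\ldots,\Gamma_n$ be fresh independent copies of $G$, and set
$$\varphi(s)=H\big((\Gamma_t\mathbf X_t)_{t\in E_s}\mid E_s,\Gamma^n,\mathbf M,\tau_{<l}\big).$$
By (1), $\varphi$ is concave, and $\varphi(0)=0$.

Let $F$ be the set of marked times of hop $l$. It is disjoint from $A$, and $P\{t\in F,G_{l,t}=g\}=\theta p(g)$. Together with (7), this gives
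$$H(\mathbf Y_F|\mathbf M,\omega)=\varphi(\theta),\qquad H(\mathbf Y_F,\mathbf Q|\mathbf M,\omega)=\varphi(\theta+a).$$
The entropy in the lemma is therefore at most $\varphi(\theta+a)-\varphi(\theta)\le(a/\theta)\varphi(\theta)$. Finally, $\varphi(\theta)\le H(\mathbf Y|\mathbf M,\tau)$, and Lemma 1 applies. ∎

Let $W_t=X_t+\ker G_{l,t}$ be the coset of $X_t$. Given $G_{l,t}$, each of $W_t$ and $Y_t$ determines the other. Let $B$ contain each time independently with probability $a$, independently of everything else. The next lemma says that the measurements on the fixed set $A$ can stand in for the inputs on the fresh set $B$.

**Lemma 3.** $H(W_B\mid W_{B^c},Y,Q,\omega,B)\le n\delta$.

*Proof.* Define
$$\tilde G_t=\begin{cases}G'_t,&t\in A,\\ DG_{l,t},&t\in B\setminus A,\\ G_{l,t},&\text{otherwise.}\end{cases}$$
If $Dg\ne g$, then $P\{\tilde G_t=g\}=ap(g)+(1-a)p(g)=p(g)$. Since $D\tilde G_t=DG_{l,t}$ always, the remaining probabilities also agree with $p$. Thus $\tilde G$ is distributed as $G_l$ and is independent of $(X,\tau_{<l})$.

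Put $\tilde Y_t=\tilde G_tX_t$. By (4),
$$H(X|\tilde Y,\tilde G,\tau_{<l})=H(X|\tau_{<l})-H(Y_l|G_l,\tau_{<l})\le n\delta .$$
By the same independence, the left side is unchanged if $(\tilde Y,\tilde G)$ is replaced by the kernels $\ker\tilde G_t$ and the cosets $X_t+\ker\tilde G_t$.

These kernels and cosets are determined by $(W_{B^c},Y,Q,\omega,B)$. For $t\in A$, use $G'_t$ and $G'_tX_t$. For $t\in B\setminus A$, use $DG_{l,t}$ and $DY_t$. For the other times, use $\ker G_{l,t}$ and $W_t$. Since $W_B$ is a function of $(X,\tau,B)$, the lemma follows. ∎

### C. Each message reveals more of the state

We first record two single-letter facts. In both, $Y$ takes values in $\operatorname{im}G$, and $W$ is the coset $G^{-1}(Y)$.

**Lemma 4.** *There are $\lambda\ge1$ and $\delta_1>0$, depending only on $(p,D,\theta,\epsilon)$, with the following properties.*

*(a) Let $(G,Y)$ have any joint distribution in which $G$ has a fixed kernel and a fixed image, of dimension $\rho$. Put $\kappa=\rho-H(Y|G)$. Then*
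$$H(W,Y)-\rho\ \ge\ \frac{H(G)-\epsilon}{\lambda}-2\kappa .$$

*(b) If $(G,T)$ has its true distribution and $H(Y|G,T)\ge C-\delta_1$, then*
$$H(W|Y,T)\le H(G|T)-\eta+2\epsilon.$$

*Proof.* (a) Suppose that $H(W|Y)=\kappa=0$. Then $Y$ is uniform on the image and independent of $G$, and all possible values of $G$ have the same preimage of every $y$. So $G$ is constant. By compactness, $H(W|Y)+\kappa$ is bounded away from zero on the distributions with $H(G)\ge\epsilon$. There are finitely many kernels and images, so for some $\lambda\ge1$,
$$H(G)\le\epsilon+\lambda\big(H(W|Y)+\kappa\big).$$
Combine this with $H(W,Y)-\rho\ge H(W|Y)-\kappa$.

(b) If $H(Y|G,T)=C$, then $(G,T,W,Y)$ is distributed as $(G,T,U+\ker G,GU)$, and $Y$ is independent of $G$ given $T$. In that case
$$H(W|Y,T)=I(G;W,Y|T)=H(G|T)-H(G|T,U,GU).$$
The claim follows from (2), continuity, and compactness. ∎

From now on, assume $\delta\le\min\{\epsilon,\delta_1\}$.

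**Lemma 5.** *Let $V$ be such that $M$ is independent of $(V,S,\omega)$, and put $u=I(G_l;V|\omega)$. Then*
$$I(G_l;Y,Q\mid V,\omega)\ \ge\ \frac a\lambda\big(n(\eta-4\epsilon)-u\big)-3n\delta .$$

*Proof.* We take $B$ independent of $V$ as well. By the hypothesis and (4),
$$H(Y|G_l,V,\omega)\ge H(Y|S)\ge n(C-\delta).\tag{8}$$
In particular, $I(G_l;Y|V,\omega)\le n\delta$.

Apply Lemma 4(b) at a uniformly random time. Its hypothesis follows from (4), and it gives
$$H(W|Y,\tau)\le n\big(H(G|T)-\eta+2\epsilon\big).$$
Write $Z_t=(W_t,Y_t)$. Since $H(G_l|\omega)=nH(G|T)$ and $W$ is a function of $(G_l,Y)$,
$$\begin{aligned}
H(G_l|Z,V,\omega)&=nH(G|T)-u-I(G_l;Y|V,\omega)-H(W|Y,V,\omega)\\
&\ge n(\eta-3\epsilon)-u.
\end{aligned}\tag{9}$$

Let $\Theta_{t,s}=(Z_{E_s\setminus t},E_s\setminus t,V,\omega)$, and define
$$d(s)=nC-\sum_tH(Y_t|G_{l,t},\Theta_{t,s})\ge0 .$$
Each $Z_i$ is a function of $(Y_i,G_l)$, so
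$$H(Y_t|G_{l,t},\Theta_{t,s})\ge H(Y_t|Y_{E_s\setminus t},E_s\setminus t,G_l,V,\omega).$$
By (1) and (8), it follows that $\int_0^1d(s)\,ds\le n\delta$.

Now apply Lemma 4(a) to $(G_{l,t},Y_t)$ conditionally on $\Theta_{t,s}$, which fixes the kernel and the image. Average, and sum over $t$. Since $\sum_tH(G_{l,t}|\Theta_{t,s})\ge H(G_l|Z,V,\omega)$, (9) gives
$$\sum_tH(Z_t|\Theta_{t,s})-nC\ \ge\ \frac{n(\eta-4\epsilon)-u}{\lambda}-2d(s).$$
Integrating over $s\in[1-a,1]$ and using (1), we obtain
$$H(Z_B|Z_{B^c},B,V,\omega)-anC\ \ge\ \frac a\lambda\big(n(\eta-4\epsilon)-u\big)-2n\delta .\tag{10}$$
As $H(Y_B|B,\omega)\le anC$, the left side of (10) is at most $H(W_B|W_{B^c},Y,B,V,\omega)$. On the other hand,
$$\begin{aligned}
I(G_l;Y,Q|V,\omega)&\ge I(W;Q|Y,V,\omega)\\
&\ge I(W_B;Q|W_{B^c},Y,B,V,\omega)\\
&\ge H(W_B|W_{B^c},Y,B,V,\omega)-n\delta .
\end{aligned}$$
The first step holds because $W$ is a function of $(G_l,Y)$, the second because $B$ is independent of the other variables, and the third by Lemma 3. Combining this with (10) proves the lemma. ∎

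### D. Completing the proof

Let $V_j$ consist of the triples $(M,Y,Q)$ of the first $j$ messages, and let $u_j=I(G_l;V_j|\omega)$. Lemma 5, applied to message $j+1$ with $V=V_j$, gives
$$u_{j+1}\ge u_j+\frac a\lambda\big(n(\eta-4\epsilon)-u_j\big)-3n\delta,\qquad u_0=0.$$
Solving this recursion,
$$u_k/n\ge\eta-4\epsilon-3\lambda\delta/a-\eta e^{-ak/\lambda}.$$
Choose $N\ge1$ with $\eta e^{-N/\lambda}\le\epsilon$, and set
$$\beta=\max\{3\lambda,2N\}/\epsilon,\qquad a=\beta\delta,\qquad k=\lceil N/a\rceil.$$
Take $\Lambda\ge\beta/\theta$ so large that $\delta<1/\Lambda$ ensures all the conditions imposed on $a$ and $\delta$. Then $k\delta\le\epsilon$ and $u_k\ge n(\eta-6\epsilon)$.

By Lemma 2 and $a\le\theta$,
$$u_k\le I(G_l;\mathbf M,\mathbf Y_l|\tau)+n(\Lambda\delta R_0+2\epsilon).$$
Averaging over $l$ and applying Lemma 1 yields
$$\eta-6\epsilon\le R_0(1/L+\Lambda\delta)+4\epsilon .$$
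This is the asserted bound, since $\zeta=10\epsilon$. Letting $\zeta\downarrow0$ at $\delta=0$ gives $r_L(0)\ge L\eta$. ∎

## V. Proof of Theorem 2

### A. Lower bounds

Let $D$ replace every row by the first row. Then $H(DG)\le K$ and $I(G;U,GU)\le K$.

Row $i$ of $G$ lies in the span of the earlier rows with probability at most $\alpha^{K-i+1}$. Hence $E[\dim\ker G]\le\alpha/(1-\alpha)$. There are at most $q^{Kj}$ subspaces of dimension $j$, so
$$H(\ker G)\le\log(K+1)+\frac{K\alpha}{1-\alpha}\le\frac K{1-\alpha}.$$
By transposition, the same bound holds for $H(\operatorname{im}G)$. Therefore $\eta\ge K^2H(\mu)-4K/(1-\alpha)$, and Theorem 1 gives the lower bound in (a).

For (c), it suffices to show $\eta>0$ and apply Theorem 1 with $\zeta=\eta/2$. Since $U=0$ has positive probability, it is enough to find two invertible matrices in the support with the same value of $DG$.

For $K=1$, take $D=0$ and two nonzero gains. For $K\ge2$, choose $x\ne y$ in the support of $\mu$ with $y\neq0$. The matrix with $y$ on and above the diagonal and $x$ below it has determinant $y(y-x)^{K-1}\ne0$. Its first row is constant, so exchanging two columns gives a second invertible matrix with the same first row.

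### B. Upper bounds

We use random linear coding [6] on short blocks, whose length is logarithmic in the depth as in the line networks of [15].

*Encoding.* Divide time into blocks of length $m$. Each relay has an independent, uniformly random $m\times m$ matrix. It applies this matrix to each received block and sends the result in the next block. A source block $x\in\mathbb F^{Km}$ arrives as $\Phi x$, where the $Km\times Km$ matrix $\Phi$ depends on the states it meets.

*Decoding.* The helper sends $\Phi$ for each block, at rate $K^2m$. For fixed relay matrices, $x\mapsto(\Phi x,\Phi)$ is a memoryless channel. An outer code thus achieves any rate below $E[\operatorname{rank}\Phi]/m$, since the delay of $L-1$ blocks is negligible. It suffices to bound this expectation on average over the relay matrices.

*Cut values.* Let $f(i,j)$ be the expected rank of an $i\times j$ matrix with i.i.d. entries of distribution $\mu$. It is symmetric, monotone, and subadditive in each argument. Also, $f(i,j)\ge\nu\triangleq1-\mu(0)>0$ for $i,j\ge1$. As in the evaluation of the Gaussian cut-set bound in [5],
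$$\begin{aligned}
f(K,K-i)+f(i,K-j)&\ge f(K-j,K-i)+f(K-j,i)\\
&\ge f(K,K-j).
\end{aligned}$$
By induction, any sequence $i_0=K,i_1,\ldots,i_j=0$ whose interior terms lie strictly between $0$ and $K$ satisfies
$$\sum_{h=0}^{j-1}f(i_h,K-i_{h+1})\ge\max\{C,j\nu\}.\tag{11}$$

*Rank of $\Phi$.* Put $\gamma=\delta/(4C)$. Call the states met by a block *good* if, for every hop and every nonempty choice of rows and columns, the $m$ corresponding submatrices have total rank at least $1-\gamma$ times its mean. By Hoeffding's inequality, the states fail to be good with probability at most $L4^Ke^{-2m\gamma^2\nu^2/K^2}$. We can choose $m=O(\delta^{-2}\log(2L/\delta))$ such that this is at most $\gamma$, and also
$$q^{\gamma m\nu}\ge2^{K+1},\qquad \log L\le\gamma mC.$$

Fix good states, and let $x$ be uniform. Let $\mathcal U_0=[K]$, and let $\mathcal U_l$ index the nonzero received blocks in layer $l$. Given everything received up to layer $l<L$, the blocks sent by $\mathcal U_l$ are independent and uniform, and the others are zero. So a given value of $\mathcal U_{l+1}$ has conditional probability at most
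$$q^{-(1-\gamma)m\,f(|\mathcal U_l|,\,K-|\mathcal U_{l+1}|)}.$$
If $\Phi x=0$, there is a last layer with $\mathcal U_l=[K]$, followed $j\ge1$ layers later by the first empty set. A union bound over $l$, $j$, and the intermediate sets, together with (11), gives
$$\begin{aligned}
E\,q^{-\operatorname{rank}\Phi}=P\{\Phi x=0\}&\le L\sum_{j\ge1}2^{Kj}q^{-(1-2\gamma)mC-\gamma mj\nu}\\
&\le q^{-(1-3\gamma)mC}.
\end{aligned}$$
Applying Jensen's inequality and then averaging over the states,
$$E[\operatorname{rank}\Phi]\ge(1-\gamma)(1-3\gamma)mC\ge m(C-\delta).$$
This proves (b).

Any helper rate above $LK^2H(\mu)$ lets the destination recover the states with high probability, and hence every $\Phi$, whatever $m$ is. Letting $\delta\downarrow0$ proves the upper bound in (a). ∎

## VI. Proof of Theorem 3

With $D=0$, the network is no more capable than the informed one. A nonzero gain remains unknown given $(U,GU)$ exactly when $U=0$. Thus $\eta=(\pi/q)\log(q-1)$, and the lower bound follows from Theorem 1.

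For the upper bound, identify the multiplicative group of $\mathbb F$ with $\mathbb Z_{q-1}$. We describe one block of length $n$. Blocks are pipelined through the layers, and we let first $n$ and then the number of blocks grow.

*Codebook generation.* Let $\sigma$ be Bernoulli$(1-1/q)$ and let $\epsilon>0$ be small. Draw a binary codebook $\{s(m_1)\}$ of rate $\pi H(\sigma)-\epsilon$, with symbols i.i.d. as $\sigma$. Draw a uniformly random $n\times k$ matrix $\Psi$ over $\mathbb Z_{q-1}$, where $k=\lfloor n(\pi(1-1/q)-\epsilon)\rfloor$.

The message is $(m_1,m_2)$ with $m_2\in\mathbb Z_{q-1}^k$. Its codeword is zero where $s_t(m_1)=0$, and is the nonzero element with index $(\Psi m_2)_t$ elsewhere. Since $H(\sigma)+(1-1/q)\log(q-1)=1$, the total rate tends to $\pi=C$ as $\epsilon\downarrow0$.

*Relaying.* Let $O_l$ be the set of times at which hop $l$ is not in outage, and let $z_l\in\mathbb Z_{q-1}^{O_l}$ list the indices of its gains. The receiver of this hop sees $s(m_1)$ on $O_l$, so it decodes $m_1$ with high probability.

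Let $I_l$ be the set of times in $O_l$ with $s_t(m_1)=1$. With high probability, $|I_l|\ge k+\epsilon n/2$, and the submatrix $\Psi_{I_l}$ has full column rank modulo every prime divisor of $q-1$. It then has a left inverse $\Psi_{I_l}^+$ over $\mathbb Z_{q-1}$, chosen by a fixed rule. So does $\Psi_{O_l}$.

The receiver applies $\Psi_{I_l}^+$ to the indices it observes on $I_l$. It obtains the previous node's value of $m_2$, shifted by $\Psi_{I_l}^+(z_l)_{I_l}$. A relay re-encodes this shifted value together with $m_1$.

*Helper.* Write
$$z_l=\Psi_{O_l}w_l+v_l,\qquad w_l=\Psi_{O_l}^+z_l,\qquad v_l\in\ker\Psi_{O_l}^+.$$
The helper sends every $v_l$. As in the scheme of Körner and Marton [16], it sends only the sum of the $w_l$. Each $v_l$ ranges over $(q-1)^{|O_l|-k}$ values, and $|O_l|\le n(\pi+\epsilon)$ with high probability. For small $\epsilon$, the helper rate is therefore at most
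$$L\Big(\frac\pi q+3\epsilon\Big)\log(q-1)+\log(q-1)\le L\eta+1.$$

*Decoding.* The destination knows $m_1$ and every $O_l$, and hence every $I_l$. It computes the total shift
$$\sum_l\Psi_{I_l}^+(z_l)_{I_l}=\sum_lw_l+\sum_l\Psi_{I_l}^+(v_l)_{I_l}$$
and subtracts it to recover $m_2$. ∎
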